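# The Value of Distant Data for Switched Learning-Based Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning-based tracking controller can lower its computational load by splitting the reference into $S$ time intervals and using a Gaussian process model with a small data set on each. We ask how much this saves and which data make the saving possible. For squared exponential priors and noisy measurements, we determine how many samples per model a Lyapunov certificate requires as its error bound tends to zero, including the leading constant. If $N_0$ samples are needed at a single reference point, then for fixed $S$ each model asymptotically needs
$$N_0\,\frac{\log N_0}{\log\log N_0}\cdot\frac{\ell}{\pi S}$$
samples. Here $\ell$ is the length of the reference in the Dubiner metric of the region where data may be taken. Almost all samples of an optimal data set lie near the current arc of the reference, yet the remaining ones are indispensable. Without them, $\ell/(\pi S)$ is replaced by the algebraic degree of the reference, which does not decrease with $S$ and is infinite for a helix.

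## 1. Introduction

Gaussian process (GP) models come with error bounds from which closed-loop stability can be certified, but their evaluation cost grows with the number of samples. Lederer et al. (2021) therefore propose to partition a tracking task into time intervals and to select an active data set for each. Their selection criterion, the $\rho$-gap, compares the local data density with a density that suffices for the Lyapunov condition. In their simulations it picks samples close to the upcoming arc of the reference. This raises a question: by how much can partitioning reduce the size of the active data sets, and does keeping the nearby data achieve that reduction?

Existing guarantees for GP-based tracking give sufficient data densities (Lederer et al., 2021, 2023), without matching lower bounds. The sharp rates of Koochakzadeh and Makin (2026) concern a different quantity, the violation risk of a controller learned from expert episodes. In spatial statistics, adding a few distant "satellite" points to the nearest neighbors is known empirically to improve local GP approximations (Stein et al., 2004; Gramacy and Haaland, 2016). Altschuler and Parrilo (2021) bound the approximation rank of smooth kernels on algebraic varieties from above using Hilbert functions. In polynomial regression, Kiefer and Wolfowitz (1964) study prediction on a subinterval of the design region, and large-degree limits of optimal designs appear in Kiefer and Studden (1976) and Bloom et al. (2011).

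We give matching upper and lower bounds for the size of the active data sets and identify the limiting distribution of all optimal ones. We also show that the $\rho$-gap criterion demands polynomially too many samples, and that a vanishing fraction of distant samples can be worth an unbounded factor. To our knowledge, neither the exact budget nor this separation has been obtained before.

Section 2 defines the budget, and Section 3 reduces it to a question about polynomials. Section 4 computes it, Section 5 compares selection strategies, and Section 6 works out an example. All proofs are in the appendices.

## 2. Problem Statement

Consider a system
$$\dot x=g_0(x,u)+Af(x)$$
on a compact set $\mathbb X\subset\mathbb R^d$. The function $g_0$ and the matrix $A=[a_1\cdots a_{d_f}]$ are known, $A$ has full column rank, and $f$ is unknown.

**Assumption 1.** A data set $\mathbb D$ consists of inputs $x^{(n)}\in\mathbb X$, possibly repeated, and measurements of $Af(x^{(n)})$ with i.i.d. noise $\mathcal N(0,\Sigma_{\rm on})$, $\Sigma_{\rm on}\succ0$. The components $f_i$ have independent GP priors with kernels
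$$k_i(x,x')=s_{f_i}^2\exp\big(-\tfrac12(x-x')^T\Lambda_i^{-1}(x-x')\big),\qquad s_{f_i}>0,\quad\Lambda_i\succ0.$$

**Assumption 2.** The reference $x_{\rm ref}$ is real analytic on $[0,T]$, has nonzero velocity, and is injective outside a finite set of times. Its image $\Gamma$ lies in the interior of a compact *sampling region* $\mathbb W\subset\mathbb X$, which is a union of congruent $d$-dimensional parallelepipeds.

The last requirement is an interior cone condition. It holds for convex bodies and for the tubes $\Gamma_r=\{x:\operatorname{dist}(x,\Gamma)\le r\}$.

The control law compensates $f$ by the posterior mean $\mu$, so that the error $e=x-x_{\rm ref}(t)$ obeys
$$\dot e=Fe+A(f(x)-\mu(x)).$$
We use $V=e^TPe$ with $P\succ0$ and $Q=-(F^TP+PF)\succ0$. This covers the control laws simulated in Lederer et al. (2021) and analyzed in Lederer et al. (2023).

Let $\sigma_i$ be the posterior standard deviation of $f_i$. Given the uniform error bounds $|f_i-\mu_i|\le\sqrt\beta\sigma_i+\gamma_i$ of Lederer et al. (2021), $\dot V<0$ follows from
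$$2\sum_i|e^TPa_i|\big(\sqrt\beta\,\sigma_i(x)+\gamma_i\big)<e^TQe.\tag{1}$$

**Definition 1.** A data set *certifies $\epsilon$ on a time interval* $\mathbb T$ if (1) holds for all $t\in\mathbb T$ and all $x\in\mathbb X$ with $V\ge\epsilon^2$. The *budget* $\bar N_S$ is the least $\bar N$ such that $[0,T]$ can be split into $S$ consecutive closed intervals, on each of which some data set with at most $\bar N$ inputs, all in $\mathbb W$, certifies $\epsilon$.

We study $\bar N_S$ as $\epsilon\to0$. The parameters $\beta\ge1$ and $\gamma_i\ge0$ are prescribed functions of $\epsilon$ with $\beta=\epsilon^{-o(1)}$ and $\gamma_i=o(\epsilon)$. This includes the usual choice $\beta=O(\log(1/\epsilon))$. Since $\sigma_i$ depends only on the inputs, our lower bounds also apply to adaptively collected data and to subsets of a given pool.

## 3. Gaussian Process Regression

The multiple-output structure and the controller enter our results only through
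$$R=(A^T\Sigma_{\rm on}^{-1}A)^{-1},\qquad \alpha=\max_{e^TPe=1}\frac{2\sum_i|e^TPa_i|\sqrt{R_{ii}}}{e^TQe}.$$
We set
$$N_0=\frac{\alpha^2\beta}{\epsilon^2},\qquad \kappa=\frac{\log N_0}{\log\log N_0}.$$
Let $\mathcal P_k$ denote the real polynomials of total degree at most $k$, and let $\|\cdot\|_{\mathbb W}$ be the supremum norm on $\mathbb W$. The next two lemmas show that, for the purpose of certification, the GP behaves like polynomial regression of degree $\kappa$.

**Lemma 2.** For each $\theta\in(0,1)$ there is $C$ such that the following holds for small $\epsilon$. If a data set with inputs in $\mathbb X$ certifies $\epsilon$ at time $t$, then for all $k\ge1$ and $p\in\mathcal P_k$,
$$\sum_np(x^{(n)})^2\ge(1-\theta)N_0\,p(x_{\rm ref}(t))^2-C^k(k^k+\epsilon N_0)\|p\|_{\mathbb W}^2.\tag{2}$$

**Lemma 3.** Fix $\theta\in(0,1)$ and $c,C>0$, and let $k=\lceil(1+\theta)\kappa\rceil$. The following holds for small $\epsilon$. Suppose that at most $Ck$ nodes $\xi_j\in\mathbb W$ and weights $w_j\in[0,1]$ satisfy
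$$|p(x_{\rm ref}(t))|\le\Big((1+\theta)\sum_jw_jp(\xi_j)^2\Big)^{1/2}+e^{-ck}\|p\|_{\mathbb W}\qquad\forall p\in\mathcal P_k,\ t\in\mathbb T.\tag{3}$$
Then $\lceil(1+\theta)^3w_jN_0\rceil$ samples at each $\xi_j$, together with $o(N_0)$ further samples in $\mathbb W$ that do not depend on $\mathbb T$, certify $\epsilon$ on $\mathbb T$.

In particular, certifying $\epsilon$ at a single time takes $(1+o(1))N_0$ samples.

## 4. A Control-Based Measure of Data Demand

It remains to find how many such single-point budgets an arc consumes. The answer involves the infinitesimal form of the distance of Dubiner (1995), also called the Bernstein–Markov pseudometric (Bos et al., 2008).

**Definition 4.** For $x$ in the interior of $\mathbb W$, let
$$b_{\mathbb W}(x,v)=\sup\left\{\frac{|v^T\nabla p(x)|}{k\sqrt{1-p(x)^2}}:\ k\ge1,\ p\in\mathcal P_k,\ \|p\|_{\mathbb W}\le1,\ |p(x)|<1\right\}.\tag{4}$$
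The *Dubiner length* of the reference on $\mathbb T$ is $\ell_{\mathbb W}(\mathbb T)=\int_{\mathbb T}b_{\mathbb W}(x_{\rm ref},\dot x_{\rm ref})\,dt$. We write $\ell_{\mathbb W}=\ell_{\mathbb W}([0,T])$ and denote the corresponding arclength measure on $\Gamma$ by $\nu$.

For a convex body $\mathbb W=-\mathbb W$ with polar $\mathbb W^\circ$, it is known (see Burns et al., 2010, Section 3) that
$$b_{\mathbb W}(x,v)=\max_{w\in\mathbb W^\circ}\frac{|w^Tv|}{\sqrt{1-(w^Tx)^2}}.\tag{5}$$

**Theorem 5.** Let Assumptions 1 and 2 hold, let $S=S(\epsilon)\ge1$ be arbitrary, and put $U=\kappa\ell_{\mathbb W}/(\pi S)$. Then $\bar N_S=\Theta(N_0(1+U))$. If $U\to\infty$ or $U\to0$, then
$$\bar N_S=(1+o(1))\,N_0\Big(1+\frac{\kappa\,\ell_{\mathbb W}}{\pi S}\Big).$$

Thus switching divides the budget by $S$ as long as $S=o(\kappa)$. Slightly more than $\kappa$ intervals reduce it to the single-point cost $N_0$. The leading term does not depend on the length scales or signal variances. It does depend on the shape of $\mathbb W$ far from the reference.

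**Remark 6.** A vanishing $\rho$-gap on $\{V\ge\epsilon^2\}$ is much more expensive. In the notation of Lederer et al. (2021), it requires the $M$-fill distance to satisfy $\phi_1^2\le\bar\phi_1^2+\theta_1^2$. Their formulas give $\theta_1^2\le-\log(1+c/M)$ for some $c>0$. They also give $\bar\phi_1^2=O(1/N_0)$ when $e$ is parallel to $a_1$ and $V=\epsilon^2$. Hence $M=\Omega(N_0)$ samples must lie within distance $O(N_0^{-1/2})$ of every point of a translate of $\Gamma$. For $S=1$ this takes $\Omega(N_0^{3/2})$ samples, whereas $O(\kappa N_0)$ suffice for (1).

## 5. Data Selection Strategies

We first describe where optimal data lie. The statement applies equally to any fixed subinterval of $[0,T]$.

**Theorem 7.** Let $\mathbb D_\epsilon$ certify $\epsilon$ on $[0,T]$ with $(1+o(1))\bar N_1$ inputs, all in $\mathbb W$. Then the empirical distribution of the inputs converges weakly to $\nu/\ell_{\mathbb W}$.

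This seems to justify discarding all data far from the current arc. The next theorem gives the price of doing so.

Let $H(k)$ be the dimension of the space of restrictions of $\mathcal P_k$ to $\Gamma$. This Hilbert function is eventually a polynomial, so
$$\deg\Gamma=\lim_{k\to\infty}H(k)/k\in\mathbb N\cup\{\infty\}$$
exists. It equals the degree of the smallest algebraic curve containing $\Gamma$, and is infinite if there is none. By analyticity, every subarc has the same Hilbert function.

**Theorem 8.** Fix an interval $\mathbb T\subset[0,T]$ of positive length, and let $\Gamma'=x_{\rm ref}(\mathbb T)$.

1. As $r\downarrow0$, the length $\ell_{\Gamma'_r}(\mathbb T)$ increases to $\pi\deg\Gamma$.
2. Let $\mathbb D_\epsilon$ certify $\epsilon$ on $\mathbb T$. Suppose that, for some fixed $c>0$, all but $N_0^{1-c}$ of its inputs lie within distance $o(1)$ of $\Gamma'$. Then
$$\liminf_{\epsilon\to0}\frac{|\mathbb D_\epsilon|}{\kappa N_0}\ge\deg\Gamma.$$
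This bound is attained by data sets with no exceptional inputs.
3. For each $\lambda>0$ there is $c_\lambda>0$ such that the following holds for small $\epsilon$ and every $S$. Split $[0,T]$ into $S$ intervals, and restrict the inputs for each arc to within $\lambda$ times its diameter of that arc. If each data set certifies $\epsilon$ on its interval, then one of them has size at least
$$c_\lambda N_0\,\frac{\log N_0}{\log(S\log N_0)}.$$

By part 2, with nearby data alone, an arbitrarily short fixed arc costs as much as the whole reference to leading order. By part 3, local selection needs $S\ge N_0^{c'}$ intervals, for some $c'>0$, to reach a budget of $O(N_0)$. Theorem 5 reaches it with $S=\lceil\kappa\rceil$.

The mechanism is as follows. A polynomial of degree $\kappa$ that is constrained only near a short arc can place all its oscillations on that arc. The $o(N_0)$ extra samples of Lemma 3 control it throughout $\mathbb W$, which limits its frequency along the reference to $\kappa b_{\mathbb W}$. Sampling at the Nyquist rate $\kappa b_{\mathbb W}/\pi$ then suffices.

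For $S=o(\kappa)$, the proof yields a strategy that comes arbitrarily close to the optimal constant:

- Split the reference into arcs of nearly equal Dubiner length.
- On each arc, take slightly more than $N_0$ samples at nodes slightly less than $\pi/\kappa$ apart in Dubiner length, with decreasing counts beyond its ends.
- Add to every model the same small set of samples spread over $\mathbb W$.

## 6. Evaluation on an Example

Take $x_{\rm ref}(t)=[\sin t\ \ \cos t]^T$ on $[0,2\pi]$, a member of the family of references in Lederer et al. (2021). Its degree is $2$. For the box $\mathbb W=[-1.5,1.5]^2$, formula (5) gives $b_{\mathbb W}(x,v)=\max_j|v_j|/(2.25-x_j^2)^{1/2}$, so
$$\ell_{\mathbb W}=8\arcsin(\sqrt2/3)\approx1.25\,\pi.$$
Theorems 5 and 8 give the following limits of the budget, in units of $\kappa N_0$.

| Admissible inputs | $S=1$ | $S=10$ |
|---|---|---|
| Tube around the current arc, $r\downarrow0$ | $2$ | $2$ |
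| Tube around the whole circle, $r\downarrow0$ | $2$ | $0.2$ |
| Whole box | $\approx1.25$ | $\approx0.125$ |

With ten intervals, a vanishing fraction of distant samples reduces the budget by a factor of about $16$. For a helix in $\mathbb R^3$, the first two rows are infinite and the last is finite.

## 7. Conclusion

The data needed to certify tracking are governed by the Dubiner length of the reference when distant samples are allowed, and by its algebraic degree when they are not. For a fixed number of intervals, the whole leading-order benefit of switching depends on these samples.

The results concern the certificate (1), which is sufficient but not necessary for accurate tracking, and they count repeated samples individually. They are asymptotic, and the hyperparameters can matter considerably at moderate accuracy. When $S$ is comparable to $\kappa$, we determine the order of the budget but not its constant.

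## Appendix A. From Posterior Variances to Polynomials

Constants may change between occurrences and, unless stated otherwise, may depend on $\theta$. They never depend on $\epsilon$, $k$ or $S$. If $k\sim a\kappa$ for fixed $a>0$, then $C^k=N_0^{o(1)}$ and $k^k=N_0^{a+o(1)}$. Also, $\epsilon N_0=N_0^{1/2+o(1)}$.

**Polynomial growth.** A univariate polynomial of degree $k$ bounded by $1$ on $[-1,1]$ is bounded by $|\zeta+\sqrt{\zeta^2-1}|^k$ at $\zeta\in\mathbb C$, taking the branch of modulus at least $1$. Apply this along each edge direction of the parallelepipeds in Assumption 2. For every $\omega>0$ we obtain $r_\omega>0$ such that
$$|p(z)|\le e^{\omega k}\|p\|_{\mathbb W}\qquad(p\in\mathcal P_k,\ z\in\mathbb C^d,\ \operatorname{dist}(z,\mathbb W)\le r_\omega).\tag{6}$$
The same argument bounds $p$ by $C^k\|p\|_{\mathbb W}$ on the complex unit ball. The maximum principle for $\zeta^{-k}p(\zeta z/|z|)$ on $|\zeta|\ge1$ and Cauchy's estimate then give
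$$|p(z)|\le C^k(1+|z|)^k\|p\|_{\mathbb W},\qquad|p(x)-p(x')|\le C^k\|p\|_{\mathbb W}|x-x'|\tag{7}$$
for $z\in\mathbb C^d$ and $x,x'\in\mathbb X$.

**The posterior variance.** Let $\mathcal H_i$ be the reproducing kernel Hilbert space of $k_i$. Its squared norm is a constant multiple of $\int|\hat g(v)|^2e^{v^T\Lambda_iv/2}dv$ (Wendland, 2005, Theorem 10.12). On $\bigoplus_j\mathcal H_j$, define $Eh=(\Sigma_{\rm on}^{-1/2}Ah(x^{(n)}))_n$, and let $\phi$ represent the functional $h\mapsto h_i(x)$. Gaussian conditioning gives
$$\sigma_i^2(x)=\langle\phi,\phi\rangle-\langle E\phi,(I+EE^*)^{-1}E\phi\rangle=\langle\phi,(I+E^*E)^{-1}\phi\rangle.$$
Consequently,
$$\sigma_i^2(x)=\sup\Big\{h_i(x)^2:\ \sum_j\|h_j\|_{\mathcal H_j}^2+\sum_nh(x^{(n)})^TR^{-1}h(x^{(n)})\le1\Big\}.\tag{8}$$

**Proof of Lemma 2.** Let $e^*$ attain the maximum defining $\alpha$, and put $x=x_{\rm ref}(t)+\epsilon e^*$. This point lies in $\mathbb X$ for small $\epsilon$. If $\sigma_i^2(x)\ge R_{ii}/N_0$ held for all $i$, then (1) would fail at $x$. So fix $i$ with $\sigma_i^2(x)<R_{ii}/N_0$.

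Choose $\eta>0$ such that $e^{-2\eta|y|^2}\ge1-\theta$ on $\mathbb X$ and $\eta\Lambda_j\prec I$ for all $j$. Put $g(y)=p(y)e^{-\eta|y|^2}$. Shifting the Fourier integral by $-\mathrm iv/(2\eta)$ and using (7) gives
$$|\hat g(v)|\le C^k\big(k^{k/2}+|v|^k\big)e^{-|v|^2/(4\eta)}\|p\|_{\mathbb W}.$$
Hence $\|g\|_{\mathcal H_j}^2\le C^kk^k\|p\|_{\mathbb W}^2$ for all $j$.

Let $h$ be $g/R_{ii}$ times the $i$th column of $R$. Then $h_i=g$ and $h^TR^{-1}h=g^2/R_{ii}$. By (8) and homogeneity,
$$\sum_np(x^{(n)})^2\ge\sum_ng(x^{(n)})^2\ge N_0\,g(x)^2-C^kk^k\|p\|_{\mathbb W}^2.$$
Finally, (7) gives $g(x)^2\ge(1-\theta)p(x_{\rm ref}(t))^2-C^k\epsilon\|p\|_{\mathbb W}^2$. ∎

**Proof of Lemma 3.** Let $J=\dim\mathcal P_k=O(k^d)$. Choose points $\xi'_1,\dots,\xi'_J\in\mathbb W$ maximizing the absolute Vandermonde determinant. Their Lagrange polynomials are bounded by $1$ on $\mathbb W$, so $\|p\|_{\mathbb W}^2\le J\sum_jp(\xi'_j)^2$. Add $\lceil e^{-ck}N_0\rceil$ samples at each $\xi'_j$. These are $o(N_0)$ samples, and the whole data set has size $O(kN_0)$.

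Let $h$ be feasible in (8) and put $g=h_i$. Since $h^TR^{-1}h\ge h_i^2/R_{ii}$, we have $\|g\|_{\mathcal H_i}\le1$ and $\sum_ng(x^{(n)})^2\le R_{ii}$. By Fourier inversion and Cauchy–Schwarz, $g$ is entire and $|g(z)|\le Ce^{C|z|^2}$. Cauchy's estimate for $\zeta\mapsto g(\zeta x)$ on $|\zeta|=\sqrt m$ bounds the homogeneous part of degree $m$ by $C^mm^{-m/2}$ on $\mathbb X$. The Taylor polynomial $p$ of degree $k$ therefore satisfies
$$\|g-p\|_{\mathbb X}\le C^kk^{-k/2}=N_0^{-(1+\theta)/2+o(1)}.$$
It follows that $\sum_np(x^{(n)})^2\le R_{ii}+o(1)$, and hence
$$\|p\|_{\mathbb W}^2\le\frac{CJe^{ck}}{N_0},\qquad\sum_jw_jp(\xi_j)^2\le\frac{R_{ii}+o(1)}{(1+\theta)^3N_0}.$$
Insert these bounds into (3) and (7), and take the supremum over $h$. Uniformly for $t\in\mathbb T$ and $x\in\mathbb X$,
$$\sigma_i(x)\le\frac{1+o(1)}{1+\theta}\sqrt{\frac{R_{ii}}{N_0}}+N_0^{-1/2+o(1)}|e|.$$
By the definition of $\alpha$, we have $2\sum_i|e^TPa_i|\sqrt{R_{ii}}\le\alpha\,e^TQe/\sqrt V$. For $V\ge\epsilon^2$, the ratio of the left side of (1) to its right side is thus at most $(1+\theta)^{-1}\epsilon/\sqrt V+o(1)<1$. ∎

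## Appendix B. Polynomials Along the Reference

We abbreviate $b=b_{\mathbb W}$. Affine polynomials show that $b(x,v)>0$ for $v\ne0$. For symmetric convex bodies, the following auxiliary lemma is a consequence of known formulas (Burns et al., 2010, Section 3). We prove it directly because we also need it for tubes.

**Lemma 9.** The function $b$ is finite and continuous on $\operatorname{int}\mathbb W\times\mathbb R^d$. If $b(x,v)<1$, there is $r_0>0$ such that, for all large $k$ and all $p\in\mathcal P_k$,
$$|p(y+\mathrm i\tau w)|\le3e^{k|\tau|}\|p\|_{\mathbb W}$$
whenever $y,w,\tau$ are real and $|y-x|,|w-v|,|\tau|\le r_0$.

**Proof.** Choose $r$ with $B(x,3r)\subset\mathbb W$. For $\theta\in(0,1)$, put
$$D=2\operatorname{diam}\mathbb W,\quad\varphi_y(z)=1-\frac{|z-y|^2}{D^2},\quad m=\lceil\theta k\rceil,\quad\omega=\frac{\theta r^2}{D^2}.$$
For $y\in\mathbb W$, we have $3/4\le\varphi_y\le1$ on $\mathbb W$, and $\varphi_y^m\le e^{-\omega k}$ on $\mathbb W\setminus B(y,r)$.

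*Continuity.* For $y\in B(x,2r)$, the Bernstein–Szegő inequality on a segment bounds the seminorm $b(y,\cdot)$ by $|\cdot|/r$. It therefore suffices to prove continuity in the first argument. The supremum in (4) may be restricted to $\|p\|_{\mathbb W}<1$, which gives lower semicontinuity.

Let $p\in\mathcal P_k$ be admissible in (4) at $y$. Composition with the Chebyshev polynomial of degree $n$ preserves admissibility and the quotient whenever $\sin(n\arccos p(y))\ne0$. This holds for infinitely many $n$, so we may assume $k\ge2/\theta$. If $|y-x|\le\min\{r,r_\omega\}$, then (6) shows that
$$q(z)=p(z+y-x)\varphi_x(z)^m$$
is bounded by $1$ on $\mathbb W$. Its degree is at most $(1+3\theta)k$, and $q(x)=p(y)$, $\nabla q(x)=\nabla p(y)$. Hence $b(y,v)\le(1+3\theta)b(x,v)$, which gives upper semicontinuity.

*Growth.* Shrink $r$ so that $b(z,w)\le b_0<1$ for $|z-x|\le2r$ and $|w-v|\le r$. Let $\|p\|_{\mathbb W}\le1$ and $|y-x|\le r$, and put $q_j=\varphi_y^m\partial_w^jp$. On $B(y,r)$,
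$$|q_{j+1}|=\Big|\partial_wq_j-m\frac{\partial_w\varphi_y}{\varphi_y}q_j\Big|\le\big((k+2m)b_0+Cm\big)\|q_j\|_{\mathbb W},$$
with $C$ independent of $\theta$. Fix $\theta$ so small that the factor on the right is at most $k$ for large $k$.

By (6) and Cauchy's estimate, there is $r_1>0$ such that $\|\partial_w^jp\|_{\mathbb W}\le j!\,r_1^{-j}e^{\omega k}$ for all $j$. For $j\le r_1k$, this gives $|q_j|\le k^j$ on $\mathbb W\setminus B(y,r)$. By induction, $\|q_j\|_{\mathbb W}\le k^j$ for these $j$, and in particular $|\partial_w^jp(y)|\le k^j$. For $|\tau|\le r_1/2$, Taylor's formula yields
$$|p(y+\mathrm i\tau w)|\le e^{k|\tau|}+2e^{\omega k}(|\tau|/r_1)^{r_1k}.$$
The last term is at most $2$ when $|\tau|\le r_1e^{-\omega/r_1}$. ∎

For the lower bounds we use the $M+1$ Lobatto nodes, namely $\pm1$ and the critical points of the Legendre polynomial of degree $M$. Their Lagrange polynomials satisfy
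$$\sum_jL_j(u)^2\le1\qquad(-1\le u\le1)\tag{9}$$
(Fejér, 1932). A fixed interval $[\cos\vartheta_2,\cos\vartheta_1]$ with $0\le\vartheta_1<\vartheta_2\le\pi$ contains $M(\vartheta_2-\vartheta_1)/\pi+o(M)$ of these nodes (Szegő, 1975, Section 6.21, and interlacing).

**Lemma 10.** Let $\theta\in(0,1)$ and let $O\subset\mathbb R^d$ be open. For all large $k$, there are $m\ge(1-\theta)k\,\nu(O)/\pi$ polynomials $p_j\in\mathcal P_k$ and times $t_j\in[0,T]$ such that
$$p_j(x_{\rm ref}(t_j))\ge1-\theta,\qquad\sum_jp_j^2\le1\ \text{ on }\mathbb W,\qquad\sum_jp_j^2\le\theta\ \text{ on }\mathbb W\setminus O.$$

**Proof.** Write $b(t)=b(x_{\rm ref}(t),\dot x_{\rm ref}(t))$. By (4) and continuity, each time has a neighborhood on which some $q\in\mathcal P_n$ with $\|q\|_{\mathbb W}<1$ satisfies
$$\Big|\frac d{dt}\arccos q(x_{\rm ref}(t))\Big|>(1-\theta/3)\,n\,b(t).$$
Choose finitely many disjoint closed intervals $I_l\subset x_{\rm ref}^{-1}(O)$, each admitting such a $q_l\in\mathcal P_{n_l}$, with $\sum_l\int_{I_l}b\ge(1-\theta/3)\nu(O)$. Let them avoid the exceptional times of Assumption 2, so that the arcs $x_{\rm ref}(I_l)$ are disjoint.

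Approximating bump functions with disjoint supports in $O$ gives polynomials $\chi_l$, independent of $k$, with the following properties. We have $\chi_l\ge1-\theta$ on the $l$th arc, $\sum_l\chi_l^2\le1$ on $\mathbb W$, and $\sum_l\chi_l^2\le\theta$ on $\mathbb W\setminus O$.

For each $l$, take the Lobatto nodes of order $M_l=\lfloor(k-\deg\chi_l)/n_l\rfloor$. The function $q_l\circ x_{\rm ref}$ is monotone on $I_l$, and its range contains at least $(1-\theta/3)\frac k\pi\int_{I_l}b-o(k)$ nodes. For each such node, take the polynomial $\chi_l\cdot(L_j\circ q_l)$ and the time in $I_l$ at which the node is attained. The inequalities follow from (9), and the count follows from $(1-\theta/3)^2>1-\theta$. ∎

The upper bound uses sinc interpolation with a Gaussian window, analyzed by a contour integral as in Schmeisser and Stenger (2007). We write $\operatorname{sinc}z=\sin z/z$.

**Lemma 11.** For each $\theta\in(0,1)$ there are $c,C>0$ such that the following holds for all large $k$ and all $S\ge1$. The interval $[0,T]$ can be split into $S$ intervals, each admitting at most $Ck$ nodes in $\mathbb W$ and weights in $[0,1]$ that satisfy (3) and
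$$\sum_jw_j\le1+Y+C\min\{1,Y\},\qquad Y=(1+2\theta)^2\frac{k\,\ell_{\mathbb W}}{\pi S}.$$

**Proof.** Choose a polynomial in $t$ strictly between $b(t)$ and $(1+\theta)b(t)$ on $[0,T]$, and use its integral as a new parameter. This gives an analytic parametrization $\tilde x:[0,L]\to\Gamma$ with $L\le(1+\theta)\ell_{\mathbb W}$ and $b(\tilde x,\tilde x')<1$.

Write $\tilde x(s+\mathrm i\tau)=y+\mathrm i\tau w$ with real $y,w$. Then $(y,w)\to(\tilde x(s),\tilde x'(s))$ uniformly as $\tau\to0$. By Lemma 9 and compactness, there is $\delta>0$ such that $\tilde x([-\delta,L+\delta])\subset\mathbb W$ and, for large $k$,
$$|p(\tilde x(\zeta))|\le3e^{k|\operatorname{Im}\zeta|}\|p\|_{\mathbb W}\qquad\text{on }[-\delta,L+\delta]+\mathrm i[-\delta,\delta].$$

Split $[0,L]$ into $S$ equal intervals. Let $I$ be one of them, with left endpoint $s_0$. Put
$$\Omega=(1+2\theta)k,\qquad s_j=s_0+j\pi/\Omega,\qquad W(\zeta)=e^{-k\zeta^2}\operatorname{sinc}(\theta k\zeta).$$
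For $s\in I$, let $G(\zeta)=p(\tilde x(\zeta))W(\zeta-s)$. With $\tau=\operatorname{Im}\zeta$,
$$|G(\zeta)|\le3\|p\|_{\mathbb W}\exp\Big(k\big[(1+\theta)|\tau|+\tau^2-(\operatorname{Re}\zeta-s)^2\big]\Big).$$

Consider a rectangle with horizontal sides at heights $\pm\tau_0$, where $\tau_0=\min\{\delta/4,\theta/2\}$. Let its vertical sides pass midway between consecutive $s_j$, through $[-\delta,-\delta/2]$ and $[L+\delta/2,L+\delta]$. On its boundary, $|\sin\Omega(\zeta-s_0)|\ge e^{\Omega|\tau|}/4$ for large $k$. Using $\theta\ge2\tau_0$ on the horizontal sides and $|\operatorname{Re}\zeta-s|\ge2\tau_0$ on the vertical sides, we obtain
$$\left|\frac{G(\zeta)}{(\zeta-s)\sin\Omega(\zeta-s_0)}\right|\le Ce^{-k\tau_0^2}\|p\|_{\mathbb W}.$$
Apply the residue theorem to this function and multiply by $\sin\Omega(s-s_0)$. With $c=\tau_0^2/2$ and $k$ large,
$$\Big|p(\tilde x(s))-\sum_j\psi_j(s)p(\xi_j)\Big|\le e^{-ck}\|p\|_{\mathbb W},\tag{10}$$
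where $\xi_j=\tilde x(s_j)$ and $\psi_j(s)=W(s_j-s)\operatorname{sinc}(\Omega(s-s_j))$. The sum runs over the $O(k)$ nodes inside the rectangle. If $s$ is itself a node, (10) is trivial.

Put $u=\Omega(s-s_0)/\pi\in[0,Y]$. Since $\sum_{j\in\mathbb Z}\operatorname{sinc}^2(\pi(u-j))=1$ and $|W|\le1$ on $\mathbb R$, we have $\sum_j\psi_j^2\le1$. The two sinc factors also give
$$|\psi_j(s)|\le\min\{1,\ C|\sin\pi u|/(u-j)^2\}.\tag{11}$$
In particular, $\sum_j|\psi_j|\le C_1$ for a constant $C_1$. Define $w_j=\min\{1,(C_1/\theta)\sup_I|\psi_j|\}$. Then, on $I$,
$$\sum_j\frac{\psi_j^2}{w_j}\le\sum_j\psi_j^2+\frac\theta{C_1}\sum_j|\psi_j|\le1+\theta.$$
Cauchy–Schwarz in (10) now gives (3).

It remains to sum the weights. If $Y\le1/2$, then (11) gives $w_j\le CY/j^2$ for $j\ne0$, so $\sum_jw_j\le1+CY$. If $Y>1/2$, the indices in $[0,Y]$ contribute at most $1+Y$, and by (11) the others contribute at most $C$. ∎

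## Appendix C. Data Budgets and Selection Strategies

**Proof of Theorem 5.** *Lower bound.* Let $k=\lfloor(1-\theta)\kappa\rfloor$ and apply Lemma 10 with $O=\mathbb R^d$. For each $p_j$, the error term in (2) is $o(N_0)$, uniformly in $j$. For small $\epsilon$, every data set that certifies $\epsilon$ at time $t_j$ therefore satisfies
$$\sum_np_j(x^{(n)})^2\ge(1-\theta)^4N_0.\tag{12}$$
In any partition, some interval contains $t_j$ for at least $m/S$ indices $j$. Summing (12) over these indices and using $\sum_jp_j^2\le1$ on $\mathbb W$ gives $\bar N_S\ge(1-\theta)^4N_0m/S$. Taking $p=1$ and $k=1$ in (2) gives $\bar N_S\ge(1-\theta-o(1))N_0$. Since $\theta$ is arbitrary,
$$\bar N_S\ge(1-o(1))N_0\max\{1,U\}.$$

*Upper bound.* Combine Lemmas 11 and 3 with $k=\lceil(1+\theta)\kappa\rceil$. For small $\epsilon$ we have $Y\le(1+2\theta)^3U$, and rounding costs only $O(k)$ samples. Hence
$$\bar N_S\le(1+2\theta)^6N_0\big(1+U+C\min\{1,U\}\big)+o(N_0).$$
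This proves the order of $\bar N_S$. If $U\to\infty$ or $U\to0$, then $\min\{1,U\}=o(1+U)$ and $\max\{1,U\}\sim1+U$. Letting $\epsilon\to0$ and then $\theta\to0$ gives the constant. ∎

**Proof of Theorem 7.** Let $O$ be open, and let $N_O$ count the inputs in $O$. Apply Lemma 10 to $O$ with $k=\lfloor(1-\theta)\kappa\rfloor$, and sum (12) over all $j$. This gives
$$N_O+\theta|\mathbb D_\epsilon|\ge(1-\theta)^5N_0\,k\,\nu(O)/\pi.$$
By Theorem 5, $|\mathbb D_\epsilon|\sim N_0\kappa\ell_{\mathbb W}/\pi$. Letting $\epsilon\to0$ and then $\theta\to0$ yields $\liminf N_O/|\mathbb D_\epsilon|\ge\nu(O)/\ell_{\mathbb W}$. The portmanteau theorem concludes the proof. ∎

**Proof of Theorem 8.** For small $r$, all previous results apply with $\mathbb T$ and $\Gamma'_r$ in place of $[0,T]$ and $\mathbb W$.

*Part 1.* As $r\downarrow0$, the functions $b_{\Gamma'_r}(x_{\rm ref},\dot x_{\rm ref})$ increase to a limit $b_*$. By monotone convergence, the lengths increase to $\ell_*=\int_{\mathbb T}b_*\,dt$.

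Apply Lemma 10 to $\Gamma'_r$ with $O=\mathbb R^d$, and form the $m\times m$ matrix $Z=(p_i(x_{\rm ref}(t_j)))_{i,j}$. It satisfies $\operatorname{tr}Z\ge(1-\theta)m$ and $\|Z\|_F^2\le m$. Therefore
$$H(k)\ge\operatorname{rank}Z\ge\frac{(\operatorname{tr}Z)^2}{\|Z\|_F^2}\ge(1-\theta)^3\,\frac{k\,\ell_{\Gamma'_r}(\mathbb T)}\pi.$$
Letting $k\to\infty$, then $\theta\to0$, and then $r\to0$ gives $\ell_*\le\pi\deg\Gamma$.

For the converse we may assume $\ell_*<\infty$. We use the norming argument for the Dubiner distance (cf. Piazzon and Vianello, 2018). If $p\in\mathcal P_k$ and $\|p\|_{\Gamma'}<1$, then $\|p\|_{\Gamma'_r}<1$ for small $r$. Hence, for $t\le t'$ in $\mathbb T$,
$$|\arccos p(x_{\rm ref}(t))-\arccos p(x_{\rm ref}(t'))|\le k\int_t^{t'}b_*.$$
By scaling and continuity, this also holds when $\|p\|_{\Gamma'}=1$.

Choose $m=\lfloor k\ell_*/\pi\rfloor+1$ times such that every $t\in\mathbb T$ is within $b_*$-length $\ell_*/(2m)<\pi/(2k)$ of one of them. A polynomial with $\|p\|_{\Gamma'}=1$ cannot vanish at all the corresponding points, since $\arccos p$ would then stay in $(0,\pi)$ on $\Gamma'$. Evaluation at these points is thus injective on the restrictions of $\mathcal P_k$ to $\Gamma'$. Hence $H(k)\le k\ell_*/\pi+1$, which gives $\ell_*\ge\pi\deg\Gamma$.

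*Part 2.* Fix a small $r$ and repeat the lower bound of Theorem 5 with $\mathbb W=\Gamma'_r$ and $S=1$. For small $\epsilon$, at most $N_0^{1-c}$ inputs lie outside $\Gamma'_r$. By (7), they contribute at most $C^kN_0^{1-c}=o(N_0)$ to each sum in (12). Hence
$$\liminf_{\epsilon\to0}\frac{|\mathbb D_\epsilon|}{\kappa N_0}\ge\frac{\ell_{\Gamma'_r}(\mathbb T)}\pi.$$
Now let $r\to0$ and use part 1. For attainment, apply Theorem 5 to each $\Gamma'_r$ and let $r=r(\epsilon)$ tend to zero sufficiently slowly.

*Part 3.* By the triangle inequality, some arc has diameter $D\ge\operatorname{diam}(\Gamma)/S$. Let $x_0$ be the midpoint and $w$ the unit direction of a chord realizing this diameter. Put
$$q(x)=\frac{w^T(x-x_0)}{(\lambda+1/2)D},\qquad k=\Big\lfloor\frac{\log N_0}{8\log(S\log N_0)}\Big\rfloor.$$
Then $|q|\le1$ at all inputs for this arc, and $q$ maps the arc onto $[-1/(2\lambda+1),\,1/(2\lambda+1)]$. There are $k_\lambda\ge1$ and $c'_\lambda>0$ such that, for $k\ge k_\lambda$, this interval contains at least $c'_\lambda k$ Lobatto nodes of order $k$.

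For these nodes, put $p_j=L_j\circ q$. Since $\|q\|_{\mathbb W}\le CS$, the univariate growth bound in Appendix A gives $\|p_j\|_{\mathbb W}\le(CS)^k$. For small $\epsilon$, the error term in (2) is therefore at most
$$(S\log N_0)^{2k}(1+\epsilon N_0)\le N_0^{1/4}(1+\epsilon N_0)=o(N_0).$$
Each $p_j$ equals $1$ somewhere on the arc, so Lemma 2 with $\theta=1/4$ gives $\sum_np_j(x^{(n)})^2\ge N_0/2$. Summing over $j$ and using (9) shows that the data set has at least $c'_\lambda kN_0/2$ elements.

If $k<k_\lambda$, the choice $p=1$ gives at least $N_0/2$ elements. Both cases imply the claim, because $\log N_0/\log(S\log N_0)\le8(k+1)$. ∎
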